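# Variable Speed Limits Beyond Congestion Awareness: Exact Conditions under Monotone Routing

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study what drivers must do for variable speed limits to prevent systemic failures in dynamical flow networks with congestion collapse. Yazıcıoğlu, Roozbehani, and Dahleh showed that an initially uncongested network can transfer every feasible inflow if the routing is congestion aware. When the split ratios depend only on the densities, this hypothesis admits just one rule on the congested states. Under Lipschitz well-posedness assumptions, we extend their theorem to all continuous monotone split ratios. Each junction has an explicit imbalance $\kappa\in[1,\infty]$, and the cut condition suffices once the outgoing capacities of the junction are divided by $\kappa$. The fraction $1/\kappa$ is optimal in the worst case. Within this class, $\kappa=1$ is necessary and sufficient for a junction to permit full throughput in every surrounding network without other branching nodes. For Luce routing whose links satisfy a convexity condition, we also determine exactly which inflows a given network can transfer. All upper bounds hold for arbitrary time-varying speed limits and initial conditions.

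## I. INTRODUCTION

A road network can fail under a demand that it has the capacity to carry. Drivers who see only the next links may overload a distant bottleneck, and the resulting jam can spread back to the origins. An operator can seldom dictate routes, but can slow a link until its density sends drivers elsewhere. How much this achieves depends on how drivers respond to density.

Dynamical flow networks under local routing were analyzed by Como et al. [4], [5], from whom we take the monotonicity assumption. The min-cut throughput is attainable when the outflows increase with density and both routing and flow control are suitably designed [6], [7], whereas the drivers' own logit choices can leave demand unserved [8]. The work closest to ours is that of Yazıcıoğlu, Roozbehani, and Dahleh [1] (see also the journal version [2] and the precursor [3]). There, flows collapse under congestion and speed limits are the only control. Their main result, [1, Theorem 5.2], shows that a cut condition suffices if the routing is *congestion aware*. It says nothing about other routing policies and gives no converse.

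In this paper we keep the model of [1], add Lipschitz conditions for well-posedness, and prove three results.

- Theorem 5.2 extends [1, Theorem 5.2] to networks in which each node either is congestion aware or has continuous monotone split ratios. The loss of throughput is governed by a local imbalance $\kappa$ and does not grow with the network. For some natural policies it gives the full min-cut throughput, although [1] certifies no flow through any branching node.
- Theorem 5.4 shows that, for continuous monotone split ratios, the condition $\kappa=1$ for full throughput cannot be weakened. Every junction that violates it lies in a network where a strictly feasible inflow defeats all speed limits.
- Theorem 5.5 characterizes the transferable inflows of each individual network under Luce routing, assuming that a planar set associated with each link is convex. This covers a range of logit policies.

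We also show that the factor $1/\kappa$ cannot be improved and that the convexity assumption cannot be dropped.

The speed limit law and the use of an invariant box come from [1]. Our box is different, and we find it by inverting the split ratios. That step and the comparison in Theorem 5.4 are akin to the inversion of market shares for substitute goods [9]. Theorem 5.5 uses a storage function to compare time averages with steady states, a standard idea in economic control [10]. Optimality of constant inflow for a single bottleneck, in a different model, was proved in [11], [12].

Section II fixes notation, and Section III describes the model. Section IV explains why congestion awareness is restrictive. Section V contains the results and their proofs, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

Inequalities between vectors, the maximum $\vee$, and the minimum $\wedge$ are componentwise. We write $[a,b]$ for the box $\{x: a\le x\le b\}$ and $|x|$ for the sum of the entries of $x\ge\mathbf 0$. The all-ones vector is $\mathbf 1$, and $1/\infty=0$.

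### B. Graph basics

A flow network is a finite directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with cycles. The links entering and leaving a node $v$ form $\mathcal E_v^-$ and $\mathcal E_v^+$, and those leaving a set $\mathcal U\subseteq\mathcal V$ form $\mathcal E_{\mathcal U}^+$. Origins have no incoming links. Destinations have no outgoing links and form the set $\mathcal V_D$, which is reachable from every node. A node is *branching* if it has at least two outgoing links. For $x\in\mathbb R^{\mathcal E}$, we write $x^v$ for its restriction to $\mathcal E_v^+$, and we omit $v$ when the node is fixed.

An external inflow $\lambda\in\mathbb R_+^{\mathcal V\setminus\mathcal V_D}$ is supported on the origins. For $b\in\mathbb R_+^{\mathcal E}$, let

$$\mathcal F(b,\lambda)=\Big\{x\in[\mathbf 0,b]:\ |x^v|=\lambda_v+\sum_{e\in\mathcal E_v^-}x_e\ \ \forall v\notin\mathcal V_D\Big\}.$$

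By the max-flow min-cut theorem, this set is nonempty if and only if

$$\sum_{e\in\mathcal E_{\mathcal U}^+}b_e\ \ge\ \sum_{v\in\mathcal U}\lambda_v,\qquad\forall\,\mathcal U\subseteq\mathcal V\setminus\mathcal V_D.\tag{1}$$

## III. SYSTEM MODEL

Each link has a density $\rho_e\in[0,\bar\rho_e]$, a maximum speed $\bar s_e(\rho_e)$, and a speed limit $u_e\in[0,\bar u_e]$. It has *failed* if $\rho_e=\bar\rho_e$ and is *operational* otherwise. A non-destination node is *blocked* if all its outgoing links have failed.

The outflow of $e$ is $y_e=\rho_e\min\{\bar s_e(\rho_e),u_e\}$, unless its head is blocked, in which case $y_e=0$. Let $f_e(\rho_e)=\rho_e\min\{\bar s_e(\rho_e),\bar u_e\}$. When the head is not blocked, choosing $u_e$ amounts to choosing $y_e\in[0,f_e(\rho_e)]$.

**Assumption 1** Each $f_e$ is Lipschitz and vanishes at $0$ and $\bar\rho_e$. It increases strictly up to a threshold $\rho_e^c\in(0,\bar\rho_e)$ and decreases strictly afterwards.

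The capacity and the maximum sustainable inflow of $e$ are

$$\bar f_e=f_e(\rho_e^c),\qquad \phi_e(\rho_e)=f_e(\rho_e\vee\rho_e^c).$$

The inflow $\lambda$ is *feasible* if $\mathcal F(\bar f,\lambda)\neq\emptyset$. It is *strictly feasible* if $(1+\eta)\lambda$ is feasible for some $\eta>0$.

**Definition** (*Locally Routed Flow*): A local routing policy sends a flow $\mathcal R^v_e(\rho^v,\mu_v)\ge0$ into each $e\in\mathcal E_v^+$. Failed links receive nothing, and these flows sum to $\mu_v$ unless $v$ is blocked. The dynamics are

$$\dot\rho_e=z_e-y_e,\qquad z_e=\mathcal R^v_e(\rho^v,\mu_v),\qquad \mu_v=\lambda_v+\sum_{j\in\mathcal E_v^-}y_j.\tag{2}$$

A *trajectory* is an absolutely continuous $\rho:\mathbb R_+\to[\mathbf 0,\bar\rho]$ that satisfies (2) almost everywhere for some measurable speed limits $u(t)$.

**Assumption 2** For each fixed set of failed links, $\mathcal R^v$ is locally Lipschitz in $\mu_v$ and the densities of the operational links.

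The Lipschitz conditions are not stated in [1]. They supply the uniqueness of solutions on which an invariance argument relies. They also make failures permanent, because $\dot\rho_e\ge-f_e(\rho_e)\ge-L(\bar\rho_e-\rho_e)$ for some constant $L$.

**Definition** (*Transferring Trajectory*): A trajectory is transferring if the time average of the total flow into $\mathcal V_D$ has lower limit $|\lambda|$.

The derivative of the bounded quantity $|\rho|$ is the external inflow at unblocked origins minus the flow into $\mathcal V_D$. Hence *a trajectory is transferring if and only if no origin with $\lambda_v>0$ is ever blocked* (cf. [1, Lemma 5.1]).

**Definition** (*Responsive Node*): A node has *split ratios* $G$ if $\mathcal R(\rho,\mu)=\mu G(\rho)$ for all $\rho\ne\bar\rho$. They are *monotone* if

$$\rho\le\rho'\ne\bar\rho,\quad\rho_e=\rho'_e\quad\Longrightarrow\quad G_e(\rho)\le G_e(\rho').\tag{3}$$

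The node is *responsive* if it has monotone split ratios that are continuous on $[\mathbf 0,\bar\rho]\setminus\{\bar\rho\}$.

Thus a link does not lose share when its alternatives become denser. This is essentially the locally responsive routing of [4], [5].

## IV. MOTIVATION

**Definition** (*Congestion Awareness* [1]): A node $v$ is congestion aware at $\rho^*$ if, for every $e\in\mathcal E_v^+$,

$$\rho_e\ge\rho_e^*,\quad\mu\le\sum_{j\in\mathcal E_v^+}\phi_j(\rho_j)\quad\Longrightarrow\quad\mathcal R_e(\rho,\mu)\le\phi_e(\rho_e).\tag{4}$$

Theorem 5.2 of [1] assumes that all nodes are congestion aware at $\rho^*$ and that (1) holds for $b=\phi(\rho^*)$. It concludes that suitable speed limits make the system transferring from every $\rho(0)\le\rho^*$.

For split ratios, this hypothesis is rigid. Take $\rho\ge\rho^*$ with $\rho\neq\bar\rho$, and $\mu=|\phi(\rho)|$. The inequalities in (4) then sum to an equality, so $G(\rho)=\phi(\rho)/|\phi(\rho)|$. Above $\rho^*$, drivers must split exactly in proportion to the sustainable inflows.

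### A. Motivating Example

Let all links have flow functions

$$f_e(\rho_e)=4\rho_e(1-\rho_e/c_e),\tag{5}$$

so that $\bar f_e=\bar\rho_e=c_e$ and $\rho_e^c=c_e/2$. Let drivers split in proportion to the free space $c_e-\rho_e$. Every node is then responsive.

Among congested operational links, $G_e/\phi_e$ is proportional to $c_e/\rho_e$. Suppose that $e$ leaves a branching node and $\rho_e^*<\bar\rho_e$. Choose $\rho_e\in[\rho_e^*\vee\rho_e^c,\bar\rho_e)$, and make the other outgoing links operational but relatively fuller. Then $G_e>\phi_e/|\phi|$, which violates (4). So [1] applies only when $\phi_e(\rho_e^*)=0$ for all links leaving branching nodes, and it certifies no flow through those nodes.

Control is nevertheless needed. Let an origin with inflow $5/4$ have two links of capacity $1$. The first reaches the destination directly, and the second reaches it through a link of capacity $1/4$. From the empty state and without control, both receive $5/8$ until the bottleneck fails. The throughput is at most $1$ thereafter. Theorem 5.2 will show that speed limits prevent this failure, and that they transfer every feasible inflow in every network with these flow functions and drivers.

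### B. Capacity Allocation and Imbalance

Given $x\in\mathcal F(\bar f,\lambda)$, we use the law of [1]:

$$u_e=\begin{cases}\bar u_e,&f_e(\rho_e)\le x_e,\\ x_e/\rho_e,&\text{otherwise.}\end{cases}\tag{6}$$

It yields $y_e=\min\{x_e,f_e(\rho_e)\}$ when the head of $e$ is not blocked. The closed loop has a bounded vector field that is locally Lipschitz between failures, and at most $|\mathcal E|$ failures occur. Each initial condition therefore has a unique trajectory.

In place of (4), we compare the relative loads $G_e/\phi_e$ of alternative links.

**Definition** (*Imbalance*): Let $v$ be responsive and $\rho^*\in[\rho^c,\bar\rho]$. The imbalance $\kappa_v(\rho^*)$ is the least $\kappa\ge1$ such that

$$G_e(\rho)\,\phi_j(\rho_j)\le\kappa\,G_j(\rho)\,\phi_e(\rho_e)\tag{7}$$

for all $e,j\in\mathcal E_v^+$ and all $\rho\in[\rho^*,\bar\rho]$ with $\rho_j=\rho_j^*<\bar\rho_j$. It is $\infty$ if there is no such $\kappa$.

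Thus $\kappa_v(\rho^c)=1$ means that, on the states $\rho\ge\rho^c$, no link has a higher relative load than a link at its threshold. Drivers may avoid congested links as strongly as they like. The condition holds in the example above and at every non-branching node. For arbitrary flow functions, it also holds when $G_e$ is proportional to $\bar f_e(\phi_e/\bar f_e)^p$ with $p\ge1$.

## V. MAIN RESULTS

Theorem 5.2 gives the sufficient condition, and Theorem 5.4 gives the converse. We begin with the invariance argument of [1], stated for a box with an arbitrary corner.

**Lemma 5.1** *Let $x\in\mathcal F(\bar f,\lambda)$ and $r\in[\mathbf 0,\bar\rho]$ satisfy $x\le f(r)$. Suppose that, for every $v\notin\mathcal V_D$ and $e\in\mathcal E_v^+$,*

$$\rho^v\le r^v,\quad\rho_e=r_e,\quad\mu\le|x^v|\quad\Longrightarrow\quad\mathcal R_e^v(\rho^v,\mu)\le x_e.\tag{8}$$

*Then, under (6), every trajectory starting in $[\mathbf 0,r]$ stays there and is transferring, and no link with $x_e>0$ fails.*

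*Proof:* Since $y\le x$, we always have $\mu_v\le|x^v|$. If $x_e>0$, then $f_e(r_e)>0$ and so $r_e<\bar\rho_e$. Thus no node with $|x^v|>0$ is blocked while $\rho\le r$. By flow conservation, this includes every origin with $\lambda_v>0$ and every non-destination head of a link with $x_e>0$.

Let $\rho\le r$ and $\rho_e=r_e$. Then $y_e=x_e$, and (8) gives $\dot\rho_e\le0$. Also, $\dot\rho_e\ge0$ when $\rho_e=0$. By Nagumo's theorem [13], a solution of a locally Lipschitz equation cannot leave a box if the field points outward on none of its faces. Applying this between successive failures proves invariance, and the other claims follow. ∎

At a given node, we say that $r$ *balances* $x$ if

$$\mathcal R(r,|x|)=x\le f(r).\tag{9}$$

For monotone split ratios, (9) implies (8). This is immediate if $x=\mathbf 0$. Otherwise $r\ne\bar\rho$, and (3) gives $\mu G_e(\rho)\le|x|G_e(r)=x_e$.

**Theorem 5.2** *Let Assumptions 1 and 2 hold, and let $\rho^*\in[\rho^c,\bar\rho]$. Suppose that each $v\notin\mathcal V_D$ is either congestion aware at $\rho^*$, in which case put $\kappa_v=1$, or responsive, in which case put $\kappa_v=\kappa_v(\rho^*)$. Suppose that the cut condition (1) holds for*

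$$b_e=\phi_e(\rho_e^*)/\kappa_v,\qquad e\in\mathcal E_v^+.$$

*Then, for any $x$ in the nonempty set $\mathcal F(b,\lambda)$, the speed limits (6) make the system transferring from every $\rho(0)\in[\mathbf 0,\rho^*]$.*

*Proof:* By Lemma 5.1, it suffices to find at each node some $r\ge\rho^*$ that satisfies $x\le f(r)$ and (8). Fix a node. If $x=\mathbf 0$ there, take $r=\bar\rho$. Assume from now on that $x\ne\mathbf 0$.

If the node is congestion aware, we follow [1] and let $r_e$ be the largest density with $\phi_e(r_e)\ge x_e$. Then $r\ge\rho^*$ and $f(r)=\phi(r)=x$. For $\rho\le r$ we have $|\phi(\rho)|\ge|x|$, so (4) gives (8).

Suppose that the node is responsive. Since $x\neq\mathbf 0$, its imbalance is finite. Put $p=x/|x|$ and

$$B=\{r\in[\rho^*,\bar\rho]:\ r_j=\rho_j^*<\bar\rho_j\text{ for some }j\},$$

$$Q=\{r\in B:\ G_e(r)\ge p_e\text{ whenever }r_e>\rho_e^*\}.$$

The set $B$ is compact and excludes $\bar\rho$, so $Q$ is compact by the continuity of $G$. Since $x_j>0$ implies $\rho_j^*<\bar\rho_j$, we have $\rho^*\in Q$. Let $r$ maximize $|r|$ over $Q$.

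We claim that $G(r)=p$. Otherwise, there are links $e\neq k$ with $G_e(r)>p_e$ and $G_k(r)<p_k$. The first inequality gives $r_e<\bar\rho_e$. The second gives $x_k>0$ and, since $r\in Q$, also $r_k=\rho_k^*<\bar\rho_k$. Increase $r_e$ slightly. The new point lies in $B$ because of $k$. The inequality $G_e>p_e$ persists by continuity, and no other share decreases, by (3). The new point is therefore in $Q$, contradicting maximality.

Now pick $j$ with $r_j=\rho_j^*<\bar\rho_j$. Multiplying (7) by $|x|$ and using $x_j\le b_j$, we obtain

$$x_e\,\phi_j(\rho_j^*)\le\kappa_v\,x_j\,\phi_e(r_e)\le\phi_j(\rho_j^*)\,\phi_e(r_e)$$

for every $e$. As $\phi_j(\rho_j^*)>0$ and $r\ge\rho^c$, it follows that $x\le\phi(r)=f(r)$. Thus $r$ balances $x$, which implies (8). ∎

Under Assumptions 1 and 2, this contains [1, Theorem 5.2], since replacing $\rho^*$ by $\rho^*\vee\rho^c$ preserves both (4) and $\phi(\rho^*)$.

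If all nodes are responsive with $\kappa_v(\rho^c)\le\kappa$, the theorem transfers $\lambda/\kappa$ from every uncongested state, for every feasible $\lambda$. The design requires one network flow computation and only an upper bound on the imbalance. The corner $r$ depends on the drivers, but the operator does not need to know it.

For the converse, we place a responsive node $v$ in a *test network* $T(x,\varepsilon)$, where $0<x_e\le\bar f_e$ for all $e\in\mathcal E_v^+$ and $0<\varepsilon<1$. In this network, $v$ is the only origin and has inflow $(1-\varepsilon)|x|$. Each $e\in\mathcal E_v^+$ is followed by its own exit link to the destination, with capacity $x_e$ and jam density $\varepsilon$. The inflow is strictly feasible.

We will use the following compactness fact twice. Consider a sequence of trajectories with uniformly bounded flows, restricted to a fixed set of links. By the Arzelà–Ascoli and Banach–Alaoglu theorems, it has a subsequence along which $\rho$ converges locally uniformly and $y,z$ converge weak-$*$ in $L^\infty$. The limit satisfies, almost everywhere,

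$$\dot\rho=z-y,\qquad z\ge\mathbf 0,\qquad\mathbf 0\le y\le f(\rho).\tag{10}$$

**Lemma 5.3** *Let $v$ be responsive. If $T(x,\varepsilon)$ has a transferring trajectory for arbitrarily small $\varepsilon$, then some $r$ balances $x$ at $v$.*

*Proof:* Along such a trajectory $v$ is never blocked, so $z=(1-\varepsilon)|x|G(\rho)$ on $\mathcal E_v^+$. Mass balance on the exit links gives

$$\int_s^ty_e\le x_e(t-s)+\varepsilon,\qquad 0\le s\le t.$$

Pass to a limit on $\mathcal E_v^+$ as $\varepsilon\to0$. It satisfies (10), $y\le x$, and $|z|=|x|$. Therefore, for every $t$,

$$\int_0^t\sum_e\max\{x_e-f_e(\rho_e),0\}\ \le\ \int_0^t\big(|x|-|y|\big)=|\rho(t)|-|\rho(0)|\ \le\ |\bar\rho|.$$

The first integrand is nonnegative and Lipschitz in time, so it tends to zero. Put $r_e=\liminf_{t\to\infty}\rho_e(t)$. Then $f_e(r_e)\ge x_e>0$, and hence $0<r_e<\bar\rho_e$. Moreover, $\rho(t)\neq\bar\rho$ for all large $t$. By the continuity of $G$, for almost all large $t$,

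$$\dot\rho=|x|G(\rho)-y\ \ge\ |x|G(\rho)-x.\tag{11}$$

Suppose that $|x|G_e(r)>x_e$ for some $e$. Choose small $\eta,\delta>0$ such that $|x|G_e\ge x_e+\delta$ on the box $N=[r-\eta\mathbf 1,r+\eta\mathbf 1]$. For large $t$ we have $\rho(t)\ge r-\eta\mathbf 1$, so the point $\rho(t)\wedge(r+\eta\mathbf 1)$ lies in $N$. If $\rho_e(t)\le r_e+\eta$, this point has the same $e$-th entry as $\rho(t)$, and (3) and (11) give $\dot\rho_e\ge\delta$.

Hence $\rho_e$ eventually stays at or above $r_e+\eta$, contradicting the definition of $r_e$. We conclude that $|x|G(r)\le x$. Both sides sum to $|x|$, so they are equal. ∎

**Theorem 5.4** *Let Assumptions 1 and 2 hold. Fix a responsive node $v$, together with its outgoing links and split ratios. Consider all networks that contain $v$ and have no other branching node. The following are equivalent.*

1. *$\kappa_v(\rho^c)=1$.*
2. *In each such network, every feasible inflow is transferred by a law (6) from every $\rho(0)\le\rho^c$.*
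3. *In each such network, every strictly feasible inflow is transferred by some speed limits from some initial condition.*

*Proof:* Theorem 5.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume 3. By Lemma 5.3, every $x\le\bar f$ with positive entries is balanced at $v$. The same then holds for every nonzero $x\in[\mathbf 0,\bar f]$. Indeed, approximate $x$ by positive vectors and let $r$ be a limit point of their balancing densities. Then $x\le f(r)$, so $r\ne\bar\rho$, and (9) follows by continuity.

Suppose that 1 fails. Then there are $\rho\ge\rho^c$ and links $e,j$ with $\rho_j=\rho_j^c$ such that $p=G(\rho)$ satisfies

$$p_e\bar f_j>p_j\phi_e(\rho_e).\tag{12}$$

In particular, $e\ne j$ and $p_e>0$. Let

$$\tau=\min\{\phi_i(\rho_i)/p_i:\ i\ne j,\ p_i>0\},$$

and let $k$ attain the minimum. Define $x_j=\bar f_j$ and $x_i=\tau p_i$ for $i\ne j$. Then $x\le\bar f$. By (12) we have $\tau p_j<\bar f_j$, so $|x|>\tau$.

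Let $r$ balance $x$. Since $f_j(r_j)\ge\bar f_j$, we have $r_j=\rho_j^c=\rho_j$. Since $f_k(r_k)\ge x_k=f_k(\rho_k)$ and $\rho_k\ge\rho_k^c$, we have $r_k\le\rho_k$. Finally,

$$G_i(r)=\frac{\tau}{|x|}\,p_i\le p_i\qquad(i\ne j),$$

with strict inequality for $i=k$.

Put $r'=r\vee\rho$, which differs from $\bar\rho$ in entry $j$. If $r_i'=r_i$, then (3) gives $G_i(r')\ge G_i(r)$. Otherwise $i\ne j$ and $r_i'=\rho_i$, so (3) gives $G_i(r')\ge p_i\ge G_i(r)$. For $i=k$ we have $r_k'=\rho_k$, and hence $G_k(r')\ge p_k>G_k(r)$. Summing over $i$ yields $1>1$, a contradiction. ∎

### A. Exact Throughput under Luce Routing

Theorem 5.4 concerns all networks around a junction. We now turn to a single given network, for the following classical choice model [14].

**Definition** (*Luce Routing*): Each link has a positive, nonincreasing, locally Lipschitz weight $w_e$ on $[0,\bar\rho_e)$, and $w_e(\bar\rho_e)=0$. The split ratios are

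$$G_e(\rho)=\frac{w_e(\rho_e)}{\sum_{j\in\mathcal E_v^+}w_j(\rho_j)}.$$

These ratios are monotone and satisfy Assumption 2. They may jump when a link fails. With each link we associate the planar set

$$K_e=\{(\theta,y)\in\mathbb R_+^2:\ y=\theta\,w_e(s)\le f_e(s)\text{ for some }s\in[0,\bar\rho_e)\}.$$

If $w_e$ is constant below $\bar\rho_e$, then $K_e$ is a segment. At non-branching nodes the weight is irrelevant, and we take it to be constant.

**Theorem 5.5** *Consider any network with Luce routing in which Assumption 1 holds and every $K_e$ is convex. For any $\lambda$, the following are equivalent.*

1. *Some speed limits transfer $\lambda$ from some initial condition.*
2. *There are $x\in\mathcal F(\bar f,\lambda)$ and numbers $\theta_v\ge0$ such that, for every $v$ and $e\in\mathcal E_v^+$, either $x_e=0$ or $(\theta_v,x_e)\in K_e$.*
3. *A law (6) transfers $\lambda$ from the empty network.*

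*Proof:* Assume 2. If $x_e>0$, choose $r_e$ with $x_e=\theta_vw_e(r_e)\le f_e(r_e)$. If $x_e=0$, put $r_e=\bar\rho_e$. Then $r^v$ balances $x^v$ at every node, so Lemma 5.1 gives 3. Clearly $3\Rightarrow1$.

Assume 1, and take a transferring trajectory. No origin with positive inflow is ever blocked, and other blocked nodes receive no flow. Hence

$$|z^v|=\lambda_v+\sum_{e\in\mathcal E_v^-}y_e,\qquad v\notin\mathcal V_D.\tag{13}$$

Links may repeatedly approach their jam densities and recover, so we first pass to a limit in which this does not happen. Let $\Omega$ be the compact set of limit points of $\rho(t)$ as $t\to\infty$. Choose $\sigma\in\Omega$ with the largest number of failed links, and let $J$ be the set of those links. Take $t_n\to\infty$ with $\rho(t_n)\to\sigma$. From now on, let $(\rho,y,z)$ denote a limit of the trajectories shifted by $t_n$. It starts at $\sigma$, stays in $\Omega$, and satisfies (10) and (13).

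By (10) and the Lipschitz property of $f$, the links in $J$ remain failed, and $y_e=z_e=0$ on them. The points of $\Omega$ at which all of $J$ has failed form a compact set. By the choice of $\sigma$, no other link has failed at any of these points. Thus there is $\delta>0$ with

$$\rho_e(t)\le\bar\rho_e-\delta,\qquad e\notin J,\ t\ge0.\tag{14}$$

Let $e,j\notin J$ have the same tail. The shifted trajectories satisfy $z_ew_j(\rho_j)=z_jw_e(\rho_e)$. By (14), their weights converge locally uniformly, so the identity passes to the limit. The limiting weights are bounded away from zero. Consequently, there are bounded measurable functions $\vartheta_v\ge0$ such that

$$z_e(t)=\vartheta_v(t)\,w_e(\rho_e(t)),\qquad e\in\mathcal E_v^+\setminus J.$$

Choose $T_n\to\infty$ along which the averages of all $y_e$ and $\vartheta_v$ over $[0,T_n]$ converge, say to $x_e$ and $\theta_v$. The densities are bounded, so the averages of $z_e$ also tend to $x_e$. By (13), $x\in\mathcal F(\bar f,\lambda)$, and $x_e=0$ for $e\in J$.

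For $e\in\mathcal E_v^+\setminus J$, define $W_e(s)=\int_0^sds'/w_e(s')$. Then

$$\frac{d}{dt}W_e(\rho_e)=\vartheta_v-\frac{y_e}{w_e(\rho_e)}.$$

Since $W_e(\rho_e(t))$ is bounded by (14),

$$(\theta_v,x_e)=\lim_{n\to\infty}\frac1{T_n}\int_0^{T_n}\Big(\frac{y_e}{w_e(\rho_e)},\,y_e\Big)\,dt.$$

By (10) and (14), the integrand lies in a compact subset of $K_e$. The limit lies in the convex hull of that subset, and hence in $K_e$. This proves 2. ∎

Condition 2 says exactly that the system has a steady state carrying $\lambda$. Once the set of links to be closed is chosen, it is a convex feasibility problem. The operator therefore gains no throughput from global state information or from time-varying control.

To check convexity, put $H_e(q)=\min\{1/f_e(s):1/w_e(s)=q\}$, with value $\infty$ if there is no such $s$. The set $K_e$ is star-shaped about the origin, and

$$K_e\setminus\{\mathbf 0\}=\{(\theta,y):\ y>0,\ yH_e(\theta/y)\le1\}.$$

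The perspective of a convex function is convex, so $K_e$ is convex whenever $H_e$ is. Here are two examples, with arbitrary preferences $a_e>0$.

- If $w_e=a_e\phi_e^{\,p}$ with $0<p\le1$, then $H_e(q)=(a_eq)^{1/p}$ on a half-line, which is convex.
- Take the flow functions (5) and the logit weights $w_e(s)=a_e\exp(-\beta s/c_e)$. With $\xi=2s/c_e-1$, the inequality $H_e''\ge0$ reads $2(1+3\xi^2)\ge\beta\xi(1-\xi^2)$. This is trivial for $\xi\le0$. For $\xi>0$ and $0<\beta\le8$, it follows from the nonnegativity of $1-4\xi+3\xi^2+4\xi^3=(1-2\xi)^2+\xi^2(4\xi-1)$. The first expression shows this for $\xi\le1/4$, and the second for $\xi\ge1/4$.

### B. Sharpness

**Proposition 5.6** *For every $\kappa\in(1,\infty)$ and $\delta\in(0,1)$, there is a single-origin network of responsive nodes with $\kappa_v(\rho^c)=\kappa$ in which the inflow $1$ is feasible, but no inflow larger than $1/\kappa+\delta$ has a transferring trajectory.*

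*Proof:* Choose $n$ with $(1-\delta)^n\le1/\kappa$. Take nodes $v_0,\dots,v_n$, with origin $v_0$ and destination $v_n$. For $i<n$, give $v_i$ two links:

- a main link to $v_{i+1}$, with capacity $(1-\delta)^{i+1}$ and weight $\phi_e$;
- a side link to $v_n$, with capacity $\delta(1-\delta)^i$ and weight $\kappa\phi_e$.

These nodes are responsive with imbalance $\kappa$. Saturating all links carries the inflow $1$. Every $K_e$ is convex, so any transferable $\lambda$ has $x$ and $\theta$ as in Theorem 5.5.

If no side link carries flow, then $\lambda\le(1-\delta)^n\le1/\kappa$. Otherwise, let $v$ be the first node whose side link $e$ does. This node receives all of $\lambda$. For some $s$ we have $0<x_e=\theta_v\kappa\phi_e(s)\le\phi_e(s)$, so $\theta_v\le1/\kappa$. The main link has weight at most $1$, so it carries at most $1/\kappa$. The side link carries at most $\delta$. ∎

**Proposition 5.7** *Let $e$ be any link whose set $K_e$ is not convex. There is a network with Luce routing that contains $e$, has constant weights on all other links, and has an inflow for which condition 1 of Theorem 5.5 holds but condition 2 fails.*

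*Proof:* Choose $P_1,P_2\in K_e$ with a convex combination $P\notin K_e$. Since $K_e$ is star-shaped, both points are nonzero. Their entries are therefore positive, and they are realized at densities $s_1,s_2\in(0,\bar\rho_e)$. The sets $K_e\cap\{y\ge\eta\}$ are compact for $\eta>0$, so a neighborhood of $P$ misses $K_e$.

Consider the scalar system

$$\dot\rho_e=\vartheta\,w_e(\rho_e)-y_e,\qquad\vartheta\ge0,\quad0\le y_e\le f_e(\rho_e).$$

It can rest at $s_i$ with $(\vartheta,y_e)=P_i$. It can also move between $s_1$ and $s_2$ in finite time, using $(1,0)$ upward and $(0,f_e(\rho_e))$ downward. Long rests in the right proportion give a periodic motion in which $(\vartheta,y_e)$ has a positive mean $(\theta,m)\notin K_e$. By periodicity, $\vartheta w_e(\rho_e)$ also has mean $m$.

Let an origin with inflow $\theta+m$ feed a node $v$ through a link $a$. The links leaving $v$ are $e$ and a link $j$ of weight $1$. After $j$, place an exit link of capacity $\theta$. After $e$, place a link $a'$ and then an exit link of capacity $m$.

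Let the exit links rest at their thresholds and discharge at capacity. Prescribe the outflows

$$y_a=\vartheta\,(1+w_e(\rho_e)),\qquad y_j=\theta,\qquad y_{a'}=m.$$

Then $e$ follows the periodic motion and $j$ receives $\vartheta$. On each of $a,a',j$, the inflow and outflow are bounded and periodic with equal means. Give these three links the flow function (5) with a large capacity, and start them at their thresholds. Their densities oscillate with an amplitude independent of that capacity, so the prescribed outflows are admissible. The resulting trajectory is transferring.

On the other hand, every feasible flow has $x_j=\theta$ and $x_e=m$. Condition 2 on $j$ would force $\theta_v=\theta$, and then on $e$ it would force $(\theta,m)\in K_e$. This is false. ∎

## VI. CONCLUSIONS

We have shown that, in the Lipschitz setting, speed limits can prevent systemic failures without congestion awareness. For continuous monotone split ratios with imbalance at most $\kappa$, they transfer a fraction $1/\kappa$ of every feasible inflow from every uncongested state, and no control guarantees a larger fraction on all networks. In this class, imbalance one is the exact condition for a junction never to be the cause of lost throughput. For Luce routing with convex link sets, an inflow can be transferred exactly when a steady state carries it.

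Our converse theorems do not cover non-monotone routing, or split ratios that depend on the arriving flow. The throughput of an individual network with nonconvex link sets also remains open. Proposition 5.7 shows that steady states alone do not determine it.
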